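# Sharing Rules That Guarantee Individual Stability in Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hedonic games in which every coalition divides its surplus by a fixed rule, which may depend on the surpluses of its subcoalitions. We first define *pivotal hedonic games*, which include both the subset-neutral games and the games with the common ranking property, and show that they always have an individually stable partition. We then prove a converse. Suppose that a rule is anonymous and continuous, and that each share increases strictly from $-\infty$ to $\infty$ with the surplus. If the rule guarantees an individually stable partition, then on all games in which nobody is hurt by the growth of her coalition, it coincides with equal division or with a *pivotal rule*. On these games, a pivotal rule divides equally below a threshold and pays rescaled marginal contributions to a potential above it. Finally, we classify the linear anonymous rules on all transferable utility games. Those that guarantee individual stability are exactly the Shapley value and the affine combinations of equal division and equal surplus division, and only the Shapley value guarantees Nash stability.

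## 1 Introduction

Partners in a firm, coauthors, and members of a cooperative often know how their gains will be divided before they decide whom to work with. The rule of division then determines their preferences over groups, and so gives rise to a hedonic game. A modest requirement on the rule is that it always admit an *individually stable* partition, in which nobody wants to move to a group that would accept her. Which rules meet this requirement?

Bogomolnaia and Jackson (2002) showed that symmetric additively separable games have Nash stable, and hence individually stable, partitions. Suksompong (2015) extended their potential argument to *subset-neutral* games. By a separate greedy argument, he also obtained individual stability under the *common ranking property* of Farrell and Scotchmer (1988). These two theorems correspond to two familiar rules. The Shapley value induces subset-neutral games, through the potential of Hart and Mas-Colell (1989), and equal division induces a common ranking.

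Converse results are known in neighboring models. Pycia (2012) characterized, under regularity conditions, the rules that guarantee core stability; see also Gallo and Inarra (2018) and Alcalde-Unzu et al. (2023). There, shares do not depend on the worths of subcoalitions, so the Shapley value is excluded from the outset. Chen et al. (2010) and Gopalakrishnan et al. (2014) showed that generalized weighted Shapley values are necessary to guarantee pure Nash equilibria in cost sharing games. Their players may use many resources at once and need nobody's consent to move. For hedonic games, Hasan et al. (2014) studied allocation methods that lead to Nash stability. We know of no earlier characterization for individual stability.

In this paper, we show that Suksompong's two guarantees of individual stability are cases of a single theorem (Theorem 1), and that this theorem has a converse (Theorem 2). The converse concerns *regular* rules, which are anonymous, continuous, and strictly and unboundedly increasing in the surplus, but need not be linear. It determines such a rule on its *synergistic* games, those in which no player loses when her coalition grows. If the rule guarantees individual stability, then on these games it divides equally below some threshold $\tau\in[0,\infty]$ and is a nonlinear Shapley value above it. A guarantee of Nash stability forces $\tau=0$, while an additional guarantee of core stability forces $\tau=\infty$.

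We extend the converse to players of different types, assuming an unlimited supply of each type and that a pair with no surplus pays nothing to either member (Theorem 3). For linear anonymous rules, we obtain a classification on all games (Theorem 4).

## 2 Definitions and notation

In this section, we describe hedonic games and the rules that induce them. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$, and $x^+$ for $\max\{x,0\}$.

A *hedonic game* has a finite set $N$ of players, and each player $i$ has a utility $u_i(S)$ for every coalition $S\ni i$. Only the resulting rankings matter. We call the members of a partition $\pi$ of $N$ its *blocks*.

**Definition 1.** A move of player $i$ from her block $C$ to another set $D\in\pi\cup\{\emptyset\}$ is *profitable* if $u_i(D+i)>u_i(C)$. It is *permitted* if, in addition, $u_j(D+i)\ge u_j(D)$ for all $j\in D$. The partition is *Nash stable* if no move is profitable, and *individually stable* if no move is permitted. It is *core stable* if there is no coalition that all its members strictly prefer to their blocks.

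Under each notion, no player strictly prefers being alone to her block.

**Definition 2.** A hedonic game is *subset-neutral* if there is a function $w$ such that every player $i$ ranks her coalitions $S$ by $\sum_{i\in T\subseteq S}w(T)$. It has the *common ranking property* if there is a function $w$ such that every player ranks them by $w(S)$.

A (transferable utility) *game* is a pair $(N,v)$, where $N$ is a finite nonempty subset of an infinite pool of players and $v$ assigns a real *worth* to each subset of $N$, with $v(\emptyset)=0$. Until Section 7, all games are *normalized*: $v(\{i\})=0$ for every $i$, so that worth means surplus over staying alone.

A *sharing rule* $\varphi$ assigns to each game a vector $\varphi(N,v)\in\mathbb R^N$ with sum $v(N)$. It induces the hedonic game
$$u_i(S)=\varphi_i(S,v|_S).$$
The rule *guarantees* a stability notion if every induced hedonic game has a partition that is stable in that sense. A coalition of negative worth pays some member a negative amount, so it is never a block of a stable partition.

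**Definition 3.** A sharing rule is *regular* if it is

- *anonymous*: relabeling the players relabels the payoffs;
- *continuous* in $v$ for each $N$; and
- *responsive*: if $|N|\ge2$ and all other worths are fixed, each $\varphi_i(N,v)$, as a function of $v(N)$, is an increasing bijection of $\mathbb R$.

**Definition 4.** Given a rule, a game is *synergistic* if $u_i(C)\le u_i(D)$ whenever $i\in C\subsetneq D$, and *strictly synergistic* if all these inequalities are strict. A game is *tame* if each of its coalitions has negative worth or induces a synergistic subgame.

Synergy is population monotonicity in the sense of Sprumont (1990), who showed that the Shapley value has this property on all convex games.

**Lemma 1.** *For a continuous and responsive rule, every synergistic game is a limit of strictly synergistic games.*

*Proof.* Raise the worths of the coalitions of size at least two one at a time, larger coalitions first. Raising $v(D)$ makes all inequalities $u_i(C)\le u_i(D)$ with $C\subsetneq D$ strict. By continuity, a sufficiently small raise preserves the strict inequalities obtained earlier. ∎

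## 3 Pivotal hedonic games

In this section, we define a class of hedonic games that contains both classes of Definition 2, prove that it guarantees individual stability, and derive a family of sharing rules from it.

**Definition 5.** A hedonic game is *pivotal* if there is a function $P:2^N\to\mathbb R$ with $P(\emptyset)=0$ such that every player $i$ ranks her coalitions $S$ by
$$P(S)-Q(S-i),\qquad\text{where } Q(T)=\max_{U\subseteq T}P(U).$$

A player thus asks by how much her coalition outperforms the best team that her colleagues could form without her. The expression resembles the one in the pivot mechanism of Clarke (1971).

**Proposition 1.** *Subset-neutral games and games with the common ranking property are pivotal.*

*Proof.* Let $M$ be large. In the first case, take $P(S)=M|S|+\sum_{\emptyset\ne T\subseteq S}w(T)$. Then $P$ is increasing, so $Q=P$ and $P(S)-Q(S-i)=M+\sum_{i\in T\subseteq S}w(T)$. In the second case, take $P(S)=w(S)-M$ for $S\neq\emptyset$. Then $Q=0$. ∎

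**Theorem 1.** *Every pivotal hedonic game has an individually stable partition. If $P(\{i\})\ge0$ for all $i$, it has a Nash stable partition.*

*Proof.* Choose a family $\mathcal A$ of disjoint coalitions that maximizes $\sum_{C\in\mathcal A}P(C)$ and, subject to this, covers as many players as possible. Then $Q(C)=P(C)$ for $C\in\mathcal A$.

Let $R$ be the set of uncovered players. Every nonempty $T\subseteq R$ has $P(T)<0$, so $Q$ vanishes on subsets of $R$, and $P$ is a common ranking on $R$. A game with a common ranking has an individually stable partition (Suksompong 2015, Theorem 3). Let $\mathcal B$ be such a partition of $R$, and let $\pi=\mathcal A\cup\mathcal B$. Consider a move of $i$ from $C$ to $D$.

Suppose that $C\in\mathcal A$ and the move is profitable. Then
$$P(D+i)+Q(C-i)>P(C)+Q(D).$$
Remove $C$ from $\mathcal A$, and also $D$ if it belongs to $\mathcal A$. Insert $D+i$ and a subset of $C-i$ attaining $Q(C-i)$, omitting the latter if it is empty. The total strictly increases, a contradiction. If all $P(\{i\})\ge0$, then $R=\emptyset$, and this proves Nash stability.

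Suppose that $C\in\mathcal B$ and the move is permitted. By the choice of $\mathcal B$, we have $D\in\mathcal A$. The consent of any $j\in D$ gives
$$P(D+i)-P(D)\ge Q(D+i-j)-Q(D-j)\ge0.$$
Replacing $D$ by $D+i$ covers one more player without lowering the total, again a contradiction. ∎

**Definition 6.** Let $f$ be an increasing homeomorphism of $\mathbb R$ with $f(0)\le0$. The *pivotal rule* $\varphi^f$ is given by $P(\emptyset)=0$ and
$$f(u_i(S))=P(S)-Q(S-i)\quad(i\in S),\qquad \sum_{i\in S}u_i(S)=v(S).\tag{1}$$
Its *threshold* is $f^{-1}(0)\ge0$. *Equal division* is the rule $u_i(S)=v(S)/|S|$, and its threshold is $\infty$.

The equations (1) determine $P(S)$ uniquely and continuously, by recursion on $|S|$. Pivotal rules and equal division are regular, and by Theorem 1 they guarantee individual stability. Since $P(\{i\})=f(0)$, pivotal rules with threshold $0$ guarantee Nash stability.

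## 4 Games without an individually stable partition

In this section, we fix a regular rule and construct tame games with no individually stable partition. We then deduce identities that the rule must satisfy to avoid them. As in the roommates example of Gale and Shapley (1962), the obstruction is an odd cycle. Its pieces are now entire games, so we must also control how each piece can split.

**Definition 7.** Let $(S,v)$ be strictly synergistic with $|S|\ge3$, and order its players. Call the first player $h$ the *anchor*, the last player $j$ the *output*, and one other player $i$ the *input*. Let $A_k$ be the initial segment ending with $k$. Give the players *demands* $r_h=0$ and $r_k>0$ for $k\ne h$. A coalition $C\subseteq S$ is *viable* if $u_k(C)\ge r_k$ for all $k\in C$. These data form a *relay from $[r_i,u_i(S)]$ to $[r_j,u_j(S)]$* if

- (R1) $u_k(A_k)>r_k$ for all $k\ne h$;
- (R2) every viable coalition containing $h$ and $j$ contains $i$;
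- (R3) if $C,D$ are disjoint viable coalitions and $h\in D$, then $D=\{h\}$.

**Lemma 2.** *Suppose that for each $t\in\mathbb Z/3\mathbb Z$ there is a relay from $[a_t,b_t]$ to $[a'_t,b'_t]$, and that $a'_t\le a_{t+1}$ and $b_{t+1}<b'_t$. Then some tame game has no individually stable partition.*

*Proof.* Take copies of the relays, on sets $S_t$ with anchors $h_t$, that are disjoint except that the input $p_t$ of $S_t$ is also the output of $S_{t-1}$. For each player $k$ other than the anchors, let $\rho_k$ be her demand; for $p_t$, take the larger of her two demands, $a_t$. Add a new *partner* $k'$ with $v(\{k,k'\})=2\rho_k$. Subsets of each $S_t$ keep their worths, and all remaining coalitions of size at least two have worth $-1$. This game is tame.

Suppose that $\pi$ is individually stable. Every block is a singleton, a pair $\{k,k'\}$, or a subset of some $S_t$. A player $k$ with a partner receives at least $\rho_k$, since otherwise $k'$ is alone and would accept her. Hence every block contained in $S_t$ is viable there.

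Let $B_t\subseteq S_t$ be the block of $h_t$. No other block lies in $S_t$: otherwise (R3) gives $B_t=\{h_t\}$, and strict synergy permits $h_t$ to join that block. We claim that
$$B_t\ne S_t\quad\Longrightarrow\quad p_t\in B_{t-1}.\tag{2}$$
Let $k$ be the first player of $S_t$ missing from $B_t$. The members of $B_t$ would accept her. If $k=p_{t+1}$, joining completes $S_t$ and pays her $b'_t$. At present she receives either $a_{t+1}<b_{t+1}$ with her partner or at most $b_{t+1}$ in $B_{t+1}$, so she has a permitted move. Thus $k\ne p_{t+1}$. By (R1) and synergy, joining $B_t$ then pays her more than $\rho_k$, so she is neither alone nor with her partner. She must belong to a second relay, which means that $k=p_t\in B_{t-1}$. This proves (2).

If $B_t\neq S_t$, then (2) and (R2) give $p_{t-1}\in B_{t-1}$. Hence $p_{t-1}\notin B_{t-2}$, and (2) gives $B_{t-1}=S_{t-1}$. So at least one of $S_{t-1}$ and $S_t$ is a block. Since they intersect, exactly one is. This cannot hold for all three values of $t$. ∎

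We need two kinds of relays.

**Lemma 3.** *Let $(S,v)$ be strictly synergistic, and let $h,i,j\in S$ be distinct. In each of the following cases, for every $r\in(a',u_j(S))$ and every sufficiently small $\eta>0$, there is a relay from $[a-\eta,u_i(S)]$ to $[r,u_j(S)]$.*

*(a) $a=u_i(S-j)$ and $a'=u_j(S-i)$, provided that $|S|=3$, or $u_i(S-h)\le a$, or $u_j(S-h)\le a'$.*

*(b) $a=u_i(\{h,i\})$ and $a'=u_j(\{h,j\})$, provided that $S=\{h,i,j,k\}$ has four players and $u_k(\{h,j,k\})<u_k(\{h,i,k\})$.*

*Proof.* In (a), take any order that begins with $h$ and ends with $i,j$. In (b), take the order $h,i,k,j$. Put $r_j=r$ and $r_\ell=u_\ell(A_\ell)-\eta$ for $\ell\ne h,j$, where $\eta$ is smaller than every difference $u_\ell(D)-u_\ell(C)$ with $\ell\in C\subsetneq D$. These demands are positive and satisfy (R1). Moreover, for $\ell\neq h,j$, no proper subset of $A_\ell$ containing $\ell$ is viable.

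(a) Since $r>u_j(S-i)$, every viable coalition containing $j$ contains $i$. This gives (R2). Now let $C$ be viable with $h\notin C$. Its last member $\ell$ satisfies $C\subsetneq A_\ell$, so $\ell=j$, and hence $i,j\in C$. If $C\ne S-h$, then $|S|>3$, $u_i(C)<u_i(S-h)-\eta$, and $u_j(C)<u_j(S-h)$. By the hypothesis, $i$ or $j$ receives less than her demand. Therefore $C=S-h$, which gives (R3).

(b) For small $\eta$ we have $r_k>u_k(\{h,j,k\})$. Neither $\{h,j\}$ nor $\{h,j,k\}$ is then viable, which gives (R2). The only viable singleton is $\{h\}$, so a violation of (R3) would split $S$ into two viable pairs. But every pair containing $k$ pays her less than $r_k$. ∎

Next we measure intervals by means of the rule itself. Let $\Gamma_\varepsilon(a,b)$ be the following game on $\{h,p,q\}$. The pair $\{h,p\}$ pays $a$ to each member, the other two pairs pay $\varepsilon$ to each member, and the worth of the triple is chosen so that it pays $b$ to both $h$ and $p$. Let $E_\varepsilon(a,b)$ be the payoff of $q$ in the triple. Write $E=E_0$ and $E^+=\max\{E,0\}$.

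By regularity, $E_\varepsilon(a,b)$ is jointly continuous, $E(a,\cdot)$ is an increasing homeomorphism of $\mathbb R$, and $E(0,b)=b$.

*In Lemmas 4–6, we assume that every tame game has an individually stable partition.*

**Lemma 4.** *If there is a relay from $[a,b]$ to $[a',b']$, then $E^+(a',b')\le E^+(a,b)$.*

*Proof.* Suppose not. Choose $d>b$ with $0<E(a,d)<E(a',b')$. By continuity, there are $0<c<a$ and $a'<c'<d'<b'$ with $0<E(c,d)<E(c',d')$. For small $\varepsilon>0$, the games $\Gamma_\varepsilon(c',d')$ and $\Gamma_{2\varepsilon}(c,d)$ are strictly synergistic, and $E_{2\varepsilon}(c,d)<E_\varepsilon(c',d')$.

Apply Lemma 3(a) to the first game with input $p$ and output $q$, and to the second with these roles reversed. We obtain relays
$$\text{from }[c'-\eta,d']\text{ to }[\tfrac32\varepsilon,E_\varepsilon(c',d')],\qquad\text{and from }[2\varepsilon-\eta,E_{2\varepsilon}(c,d)]\text{ to }[a,d].$$
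For small $\eta$, these two relays and the given one contradict Lemma 2. ∎

In a synergistic game $(S,v)$ with $|S|\ge3$, call a pair $\{i,j\}$ *balanced* if
$$E^+\big(u_i(S-j),u_i(S)\big)=E^+\big(u_j(S-i),u_j(S)\big).$$
When $E(a,b)=b-a$, this is the balanced contributions condition of Myerson (1980).

**Lemma 5.**

*(i) $E^+(a,b)$ is nonincreasing in $a\in[0,b]$.*

*(ii) In a synergistic game with three players, all pairs are balanced. With more players, no two unbalanced pairs intersect.*

*(iii) If a synergistic game on four players $S=\{h,i,j,k\}$ has $u_k(\{h,i,k\})=u_k(\{h,j,k\})$, then*
$$E^+\big(u_i(\{h,i\}),u_i(S)\big)=E^+\big(u_j(\{h,j\}),u_j(S)\big).$$

*Proof.* (i) For $0<a<a'<b$, the symmetric game $\Gamma_a(a,b)$ gives a relay from $[a-\eta,b]$ to $[a',b]$. Apply Lemma 4 and continuity.

(ii) An unbalanced pair stays unbalanced under small perturbations, so by Lemma 1 we may assume strict synergy. The hypothesis of Lemma 3(a) is symmetric in $i$ and $j$. Whenever it holds, Lemma 4 in both directions, with $\eta\to0$ and $r\to a'$, shows that $\{i,j\}$ is balanced. This settles the case $|S|=3$. In general, given two pairs $\{i,j\}$ and $\{i,h\}$, we may name them so that $u_i(S-h)\le u_i(S-j)$. Then $\{i,j\}$ is balanced.

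(iii) Perturb the game as in Lemma 1, treating $\{h,i,k\}$ first among the triples. This step makes $u_k(\{h,i,k\})>u_k(\{h,j,k\})$, and the later raises can be taken small enough to preserve the inequality. Lemmas 3(b) and 4 give one of the two required inequalities in the limit. Exchanging $i$ and $j$ gives the other. ∎

## 5 Regular rules

In this section, we solve the identities of Lemma 5 and prove our main theorem. The key point is that stability forces a certain operation on payoffs to be associative.

We use the following theorem of Aczél, in the form proved by Craigen and Páles (1989). If $\oplus$ is a continuous, associative, and cancellative operation on a nondegenerate real interval, then there is a continuous, strictly monotone real function $F$ on that interval with $F(x\oplus y)=F(x)+F(y)$.

**Lemma 6.** *Either $E(a,b)=b$ for all $0\le a\le b$, or there is an increasing homeomorphism $f$ of $\mathbb R$ with $f(0)\le0$ such that*
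$$f(E(a,b))=f(b)-f(a)^+\qquad(0\le a\le b).\tag{3}$$
*In both cases $E(a,b)\ge0$ for $0\le a\le b$, with strict inequality if $a<b$.*

*Proof.* For $a\ge0$, let $L_a$ be the inverse of $E(a,\cdot)$, and write $a\oplus x=L_a(x)$. This operation is jointly continuous, and $L_0$ is the identity. By Lemma 5(i), $a\oplus x\ge x$ whenever $0\le a\le x$.

Identify two increasing homeomorphisms of $\mathbb R$ if they agree at all sufficiently large arguments. The classes form a group under composition. Let $[a]$ denote the class of $L_a$. By Lemma 5(i), the level sets of $a\mapsto[a]$ are intervals.

*Step 1: $[a][a']=[a'][a]$ for all $a,a'\ge0$.*

Let the pairs $\{h,i\}$, $\{h,j\}$, $\{i,j\}$ pay their members $a$, $a'$, $0$, respectively. When the worth of the triple is large, the game is synergistic. By Lemma 5(ii), the payoffs $x_h,x_i,x_j$ in the triple satisfy
$$E(a,x_i)=E(a',x_j)=:y,\qquad E(a',x_h)=x_i,\qquad E(a,x_h)=x_j.$$
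Hence $L_{a'}L_a(y)=x_h=L_aL_{a'}(y)$, and $y$ takes all large values.

*Step 2: If $a\ge0$, $x>0$, and $a\oplus x\ge a$, then*
$$E^+(a\oplus x,\,a\oplus y)=E^+(x,y)\quad\text{for all }y\ge x,\tag{4}$$
$$[a\oplus x]=[a][x].\tag{5}$$

Put $b=a\oplus x$. Lemma 5(i) gives $b\ge x$. Define a game on $S=\{h,i,j,k\}$ as follows. The pair $\{h,i\}$ pays $a$ to each member, and the other pairs have worth $0$. The triples $\{h,i,j\}$ and $\{h,i,k\}$ are copies of $\Gamma_0(a,b)$, so they pay $(b,b,x)$. The other two triples pay $x$ to each member. By anonymity, $S$ pays the same amount $c$ to $h$ and $i$, and the same amount $y$ to $j$ and $k$.

The game is synergistic exactly when $c\ge b$ and $y\ge x$. In that case Lemma 5(iii) gives $E^+(a,c)=y$, that is, $c=a\oplus y$. At the least value of $v(S)$ for which the game is synergistic, $c=b$ or $y=x$, and therefore both hold. So $y$ ranges over all of $[x,\infty)$ as $v(S)$ increases.

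By symmetry, the pairs $\{i,j\}$ and $\{i,k\}$ are both balanced or both unbalanced. By Lemma 5(ii) they are balanced, which is (4). Taking $y=x\oplus z$ with $z$ large gives $(a\oplus x)\oplus z=a\oplus(x\oplus z)$, which is (5).

Now let $K=\{a\ge0:[a]=[0]\}$ and $\tau=\sup K$. The set $K$ is an interval containing $0$.

*Step 3: If $0\le x<x'$ and $[x]=[x']$, then $x\in K$.*

We may assume $x>0$. For $z\in[0,x]$, (5) gives $[z\oplus x]=[z][x]=[z\oplus x']$. Thus $a\mapsto[a]$ is constant on the interval from $z\oplus x$ to $z\oplus x'$. This interval is nondegenerate and its endpoints are continuous in $z$, so the intervals for nearby values of $z$ overlap. Hence $z\mapsto[z][x]$ is locally constant on $[0,x]$, and therefore constant. In particular, $[x][x]=[0][x]$, so $x\in K$.

*Step 4: $a\oplus a=a$ for all $a\in K$.*

Otherwise $a>0$ and $L_a(a)>a$. Since $L_a$ fixes all large numbers, it has a least fixed point $c>a$. For every $y\in[a,c]$, the iterates $L_a^n(y)$ are nondecreasing and converge to $c$. Repeated use of (4) gives
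$$E^+(a,y)=E^+\big(L_a^n(a),L_a^n(y)\big)\longrightarrow E^+(c,c).$$
So $E^+(a,\cdot)$ is constant on $[a,c]$. This is impossible, because $E(a,\cdot)$ is strictly increasing and $E(a,c)=c>0$.

*Step 5: $E(a,b)=b$ whenever $0\le a\le b$ and $a\le\tau$.*

First let $a\in K$; we may assume $b>0$. If $b\in K$, Step 4 and Lemma 5(i) give
$$b=E(b,b)\le E^+(a,b)\le E(0,b)=b.$$
If $b\notin K$, then $a\oplus b\ge b$ and $[a\oplus b]=[b]$ by (5), so Step 3 gives $a\oplus b=b$. The case $a=\tau$ follows by continuity.

If $\tau=\infty$, this proves the lemma. Assume from now on that $\tau<\infty$.

*Step 6: Construction of $f$.*

Let $a,x>\tau$. We claim that $a\oplus x\ge a$. Otherwise $y=E(a,a)$ satisfies $y>x$ and $a\oplus y=a$. Then (5) gives $[a]=[a][y]$, so $y\in K$, contradicting $y>\tau$.

Thus $(\tau,\infty)$ is closed under $\oplus$. By (5) and Steps 1 and 3, the map $a\mapsto[a]$ is an injective homomorphism from it into an abelian group. So $\oplus$ is commutative and associative on $(\tau,\infty)$, and by continuity on $[\tau,\infty)$. It is cancellative there because each $L_a$ is injective, and $\tau$ is its identity by Step 5.

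Let $F$ be given by Aczél's theorem, with its sign chosen so that it increases. Then $F(\tau)=0$. The range of $F$ is an interval closed under addition, so it is $[0,\infty)$. Put $f(x)=F(x)$ for $x\ge\tau$ and $f(x)=x-\tau$ for $x<\tau$. For $a\le\tau$, (3) is Step 5. For $\tau<a\le b$, we have $E(a,b)\ge E(a,a)=\tau$ and $F(a)+F(E(a,b))=F(b)$, which is (3). The last assertion of the lemma follows from the same two cases. ∎

We call the number $\tau$ in this proof the *threshold* of the rule.

**Theorem 2.** *For a regular sharing rule $\varphi$ on normalized games, the following are equivalent.*

*(a) Every tame game has an individually stable partition.*

*(b) There is a rule $\psi$, either equal division or a pivotal rule, such that $\varphi$ and $\psi$ have the same synergistic games and agree on them.*

*In particular, every regular rule that guarantees individual stability satisfies (b).*

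*Proof.* Assume (a), and let $(N,v)$ be synergistic for $\varphi$. In every subgame with at least three players, the balanced pairs form a connected graph by Lemma 5(ii). Coalitions of size two divide equally by anonymity. If $\tau=\infty$, balanced players receive equal payoffs, so $\varphi$ agrees with equal division on $(N,v)$.

Otherwise, take $f$ from Lemma 6. Starting from $P(\emptyset)=0$, we construct $P$ by induction on $|S|$ so that, for all $i\in S$,
$$P(S)=P(S-i)^++f(u_i(S)),\qquad P(S)^+=P(S-i)^++f(u_i(S))^+.\tag{6}$$
For $|S|\le2$, take $P(S)=f(u_i(S))$; this works because $f(0)\le0$. For $|S|\ge3$, put $p_i=P(S-i)^++f(u_i(S))$. The second identity in (6), applied to $S-i$ and $S-j$, gives
$$p_i-p_j=\big[f(u_i(S))-f(u_i(S-j))^+\big]-\big[f(u_j(S))-f(u_j(S-i))^+\big].$$
By (3), this vanishes for balanced pairs. By connectivity all the $p_i$ are equal, and we let $P(S)$ be their common value.

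The two brackets are therefore equal for every pair. By synergy, the first bracket is negative exactly when $f(u_i(S))<0$. Hence the numbers $f(u_i(S))$ are all nonnegative or all negative. In the former case, the second identity in (6) follows from the first. In the latter case, $f(u_k(C))<0$ for all $k\in C\subseteq S$. Then $P^+$ vanishes on the proper subsets of $S$, and $P(S)<0$, so the second identity holds again.

By (6), $P^+$ is nondecreasing under inclusion, so $Q=P^+$. The first identity in (6) is now (1). Thus $\varphi$ agrees with $\varphi^f$ on $(N,v)$.

We have found $\psi$ that agrees with $\varphi$ on every game synergistic for $\varphi$, including all its subgames. Such games are therefore synergistic for $\psi$. Conversely, let $(N,v)$ with $|N|\ge2$ be synergistic for $\psi$. By induction on $|N|$, its proper subgames are synergistic for both rules and have the same payoffs under both. Now vary $v(N)$. For each rule, the game is synergistic on a closed half-line, whose endpoint is its only point at which some inequality $u_i(C)\le u_i(N)$ with $C\subsetneq N$ is tight. The rules agree at the endpoint for $\varphi$, so the two half-lines coincide. This proves (b).

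Now assume (b), and take a tame game. Let $\pi$ be individually stable under $\psi$. Its blocks have nonnegative worth, so they are synergistic and pay the same nonnegative amounts under both rules. A move permitted under $\varphi$ creates a coalition with nonnegative payoffs, which is therefore also synergistic. The move would then be permitted under $\psi$. Hence $\pi$ is individually stable under $\varphi$. ∎

Theorem 2 makes no claim about games that are not synergistic, and some restriction of this kind is unavoidable. For instance, the division of a negative worth can be changed at will without changing any set of individually stable partitions.

The threshold also governs the other two stability notions.

**Corollary 1.** *Let $\varphi$ be a regular rule that guarantees individual stability, with threshold $\tau$. If $\varphi$ guarantees Nash stability, then $\tau=0$. If it guarantees core stability, then $\tau=\infty$. Hence no regular rule guarantees both Nash stability and core stability.*

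*Proof.* Suppose that $0<a<\tau$. Since $E(a,a)=a$, player $q$ has a positive payoff in the triple of $\Gamma_{-\varepsilon}(a,a-\varepsilon)$ for small $\varepsilon>0$. Add a player $h'$ such that $\{h,h'\}$ pays $a-\varepsilon/2$ to each member, and give worth $-1$ to all other nonsingleton coalitions containing $h'$. A Nash stable partition has at most one nonsingleton block, which is $\{h,p,q\}$, $\{h,p\}$, or $\{h,h'\}$. In the first case $h$ wants to join $h'$, and in the second $q$ wants to join $\{h,p\}$. Otherwise $h$ wants to join $p$. So no partition is Nash stable.

Suppose that $\tau<a<\infty$. By (3), for large $b$ the number $e=E(a,b)$ satisfies $a<e<b$. Take three copies $S_t$ of $\Gamma_0(a,b)$, indexed modulo $3$, and identify $p$ in $S_{t-1}$ with $q$ in $S_t$. Give worth $-1$ to all coalitions not contained in a copy. In a core stable partition at most one $S_t$ is a block, and every player outside such a block receives at most $a$. If no $S_t$ is a block, each of them is strictly preferred by all its members. If $S_t$ is a block, then $S_{t-1}$ is strictly preferred by all its members. So no partition is core stable. ∎

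When $\tau=0$, (6) reads $f(u_i(S))=P(S)-P(S-i)$, so the synergistic games are subset-neutral, with $w$ the Möbius transform of $P$. When $\tau=\infty$, they have a common ranking. The two classes of Definition 2 thus appear at the two ends of the family.

*Example 1.* Let $f(x)=x-1$, so that $\varphi^f$ has threshold $1$. Place the two games from the last proof side by side, and give worth $-1$ to every coalition that meets both. The induced hedonic game is pivotal, but it has neither a Nash stable nor a core stable partition. By the theorems of Suksompong (2015), it belongs to neither class of Definition 2.

## 6 Players of different types

In this section, we allow the rule to treat different players differently, and show that this only adds a rescaling of each player's payoff. We begin with a second family of games without an individually stable partition.

**Lemma 7.** *Let $s\ge2$, and consider a hedonic game on $\{0,1,\dots,s\}$. Put $i=s-1$, $j=s$, and $C_t=\{1,\dots,t\}$. Suppose that*

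- *the coalitions $C_2,\dots,C_s,\{0,i\},\{0,j\}$ are strictly better than being alone for all their members, and every other nonsingleton coalition is strictly worse for some member;*
- *for $t<s$, all members of $C_t$ strictly prefer $C_{t+1}$;*
- *$u_i(\{0,i\})>u_i(C_s)$, $\;u_0(\{0,j\})>u_0(\{0,i\})$, and $u_j(C_s)>u_j(\{0,j\})$.*

*Then no partition is individually stable.*

*Proof.* Only singletons and the listed coalitions can be blocks. If $0$ is alone, then $i$ may join her. If $\{0,i\}$ is a block, then $j$ is alone and $0$ may join her. If $\{0,j\}$ is a block, then the block of player $1$ is $C_t$ for some $t<s$. Player $t+1$ is alone or equals $j$, and in both cases she may join $C_t$. ∎

Suppose now that each player $i$ has a type $\theta(i)$, and that there are infinitely many players of each type. A *typed rule* is a continuous and responsive sharing rule that is invariant under type-preserving relabelings and pays $0$ to both members of a pair of worth $0$.

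Given increasing homeomorphisms $g_\theta$ of $\mathbb R$ that fix $0$, we define two kinds of *rescaled rules*. The first equalizes $g_{\theta(i)}(u_i(S))$ over $i\in S$. The second is defined by (1) with $f\circ g_{\theta(i)}$ in place of $f$. Both induce pivotal hedonic games, so both guarantee individual stability.

**Theorem 3.** *Every typed rule that guarantees individual stability agrees on its synergistic games with a rescaled rule.*

*Proof.* Fix a type $o$. Let $g_\theta(x)$ be the payoff of a player of type $o$ in a pair whose other member has type $\theta$ and receives $x$. From now on, measure the payoff of $i$ by $g_{\theta(i)}(u_i)$. Rankings and signs are unchanged, and every pair containing a player of type $o$ now divides equally.

Suppose that a pair $C_2=\{i,j\}$ of positive worth has $u_i(C_2)<u_j(C_2)$. Add a player $0$ of type $o$, and choose the worths of $\{0,i\}$ and $\{0,j\}$ so that
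$$u_i(C_2)<u_0(\{0,i\})<u_0(\{0,j\})<u_j(C_2).$$
Giving worth $-1$ to the remaining coalition contradicts Lemma 7. So all pairs of nonnegative worth divide equally.

Next, suppose that a triple $C_3=\{1,i,j\}$ whose pairs have worth $0$ has positive payoffs with $u_i(C_3)<u_j(C_3)$. Give $\{1,i\}$ a small positive worth and the other two pairs small negative worths. Adding player $0$ in the same way again contradicts Lemma 7. By continuity and responsiveness, such a triple therefore pays all its members equally whenever one payoff is nonnegative.

For $a,\varepsilon\ge0$, define $\Gamma^\theta_\varepsilon(a,b)$ and $E^\theta$ as in Section 4, with $h,p$ of type $\theta$ and $q$ of type $o$. We have just shown that $E^\theta(0,b)=b$ for $b\ge0$. Lemmas 1–3 remain valid, provided that identified players have the same type and each partner pair is given the worth at which it pays $\rho_k$ to both members.

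For a relay with input of type $\theta$ and output of type $\theta'$, carry out the proof of Lemma 4 with $\Gamma^{\theta'}_\varepsilon(c',d')$ and $\Gamma^\theta_{2\varepsilon}(c,d)$. The types match around the cycle, and we obtain $E^{\theta'}(a',b')^+\le E^\theta(a,b)^+$. Consequently Lemma 5(ii) holds when each player's side of the balance equation uses the function for her own type.

We show that these functions coincide. Lemma 6 applies to $E^o$, since the rule is regular on players of type $o$. Take $h$ of type $\theta$ and $p,q$ of type $o$. Let $\{h,p\}$ pay $a\ge0$ to each member, and let the other pairs have worth $0$. Whenever this game is synergistic, its three balance equations give
$$x_h=x_p=:b,\qquad E^o(a,b)=x_q=E^\theta(a,b)^+$$
for the payoffs in the triple. At the least worth for which it is synergistic, $b=a$ or $x_q=0$. By Lemma 6, the latter also forces $b=a$. So $b$ ranges over $[a,\infty)$, and $E^\theta(a,b)^+=E^o(a,b)$ for all $0\le a\le b$.

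Thus Lemma 5(ii) holds with the single function $E^o$. The derivation of equal payoffs or of (6) in Theorem 2 used only this, Lemma 6, and equal division in pairs. It therefore applies to the rescaled payoffs, which proves the theorem. ∎

## 7 Linear rules

In this section, we drop the normalization $v(\{i\})=0$ and consider anonymous sharing rules that are linear in $v$. For these rules the classification holds on all games.

Recall that there is a unique function $P$ with $P(\emptyset)=0$ and $\sum_{i\in S}(P(S)-P(S-i))=v(S)$ for all $S$, and that $P(S)-P(S-i)$ is the Shapley value of $i$ in $(S,v|_S)$ (Hart and Mas-Colell 1989).

**Theorem 4.** *A linear anonymous sharing rule guarantees individual stability if and only if it is the Shapley value or, for some $\lambda\in\mathbb R$, the rule*
$$\varphi_i(N,v)=\lambda v(\{i\})+\frac1{|N|}\Big(v(N)-\lambda\sum_{k\in N}v(\{k\})\Big).\tag{7}$$
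*It guarantees Nash stability if and only if it is the Shapley value.*

*Proof.* The Shapley value induces subset-neutral games, so it guarantees Nash stability (Suksompong 2015, Theorem 1). Under (7), the number $u_i(S)-\lambda v(\{i\})$ is the same for all $i\in S$. There is thus a common ranking, and individual stability is guaranteed. On normalized games (7) is equal division, so by Corollary 1 it does not guarantee Nash stability.

Now let $\varphi$ be linear and anonymous, and suppose that it guarantees individual stability. Raising $v(N)$ by one raises every payoff by $1/|N|$, so $\varphi$ is regular on normalized games. Moreover, $E(a,b)=b-\delta a$ for a constant $\delta$. If $\tau>0$, then $\delta=0$, and hence $\tau=\infty$. If $\tau=0$, then $E(a,a)=0$, so $\delta=1$ and we may take $f$ to be the identity.

By the proof of Theorem 2, $\varphi$ agrees with equal division or with the Shapley value on its synergistic normalized games. By Lemma 1 applied to the zero game, these contain a nonempty open set of normalized games on each $N$. By linearity, the agreement extends to all normalized games.

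Every game is the sum of a normalized game $v_0$ and an additive game, so it remains to determine $\varphi$ on additive games. Consider the additive game on $s\ge2$ players in which one player has stand-alone worth $1$ and the others have $0$. Write $\mu_s/s$ for the payoff of each of the others. The numbers $\mu_s$ determine $\varphi$ on all additive games.

Fix $s\ge3$, and use the notation of Lemma 7. Give $j$ stand-alone worth $\xi$ and everyone else stand-alone worth $0$. Write $\bar u_k(S)=u_k(S)-v(\{k\})$; these net payoffs sum to $v_0(S)$. Put $v_0=-1$ on the nonsingleton coalitions not listed in Lemma 7. Then choose $v_0(C_2),\dots,v_0(C_{s-1})$ successively so large that payoffs are positive and strictly increase along this chain. None of these choices depends on $\xi$. The number
$$\begin{aligned}\Delta&=\bar u_j(C_s)-\bar u_i(C_s)+\bar u_0(\{0,j\})-\bar u_j(\{0,j\})\\&=\varphi_j(C_s,v_0)-\varphi_i(C_s,v_0)+(\mu_2-\mu_s)\xi\end{aligned}$$
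does not depend on the three remaining worths, those of $C_s$, $\{0,i\}$, and $\{0,j\}$. If $\Delta>0$, choose these worths so that
$$\bar u_i(C_s)=M,\qquad \bar u_i(\{0,i\})=\bar u_0(\{0,i\})=M+\tfrac\Delta3,\qquad \bar u_0(\{0,j\})=M+\tfrac{2\Delta}3.$$
Then $\bar u_j(C_s)-\bar u_j(\{0,j\})=\Delta/3$, and for large $M$ Lemma 7 gives a contradiction. So $\Delta\le0$ for every $\xi$, which forces $\mu_s=\mu_2=:\mu$.

If $\varphi$ is equal division on normalized games, this gives (7) with $\lambda=1-\mu$.

Finally, suppose that $\varphi$ is the Shapley value on normalized games and $\mu\ne0$. Repeat the construction with $s=3$ and $\xi\ne0$, but set $v_0(\{1,j\})=|\mu\xi|/2$. The two net payoffs in $\{1,j\}$ sum to $|\mu\xi|/2$ and differ by $|\mu\xi|$, so one is still negative. Now
$$\Delta=\tfrac12\big(v_0(\{1,j\})-v_0(\{1,i\})\big),$$
which is positive for large $|\xi|$. This again contradicts Lemma 7. Hence $\mu=0$, and $\varphi$ is the Shapley value on all games. ∎

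In (7), $\lambda=0$ gives equal division and $\lambda=1$ gives equal surplus division. Theorem 4 also shows that every proper convex combination of the Shapley value and equal division fails to guarantee individual stability, although both rules guarantee it separately.
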